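# SHIDE Revisited: Optimal Noise and Sharp Rates Beyond $n^{-4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHIDE estimates a density by adding noise bounded by $h$ to the observations, binning the pseudo-data, and squaring a cubic spline through the square roots of the bin heights. Existing theory gives it the mean integrated squared error (MISE) rate $n^{-4/5}$ of kernel density estimation. This article determines how accurate the method can be made through the choice of noise. For independent noise, we derive the exact asymptotic MISE for every density with a square-integrable second derivative, without positivity or tail conditions. Uniform noise of an explicit width is optimal, and its MISE is up to 8.6% below that of the best nonnegative kernel estimator. For data-dependent noise, the rate itself improves. Over a Sobolev ball of order $s>5/2$ on the line, the best worst-case MISE of SHIDE has exact order
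$$n^{-2s/(2s+1)}+\min\{n^{-4/5},\ (n^6h)^{-1/7},\ (nh)^{-1}\},$$
and an analogous formula holds for $2<s<5/2$. Explicit noise rules attain these rates, and no bounded noise, bin width or number of replicates does better.

## 1 Introduction

Kernel density estimation (KDE; Rosenblatt, 1956; Parzen, 1962) is the usual benchmark for a new density estimator. With a nonnegative kernel, it returns the density of a randomly chosen observation plus independent noise. This convolution structure also limits its accuracy. For smooth densities the MISE has order $n^{-4/5}$, and the leading constant cannot fall below that of the Epanechnikov (1969) kernel.

Tenkorang, Ohene-Obeng and Su (2025) turned the convolution model into a procedure called SHIDE (Simulation and Histogram Interpolation for Density Estimation). Their main result is a MISE expansion with rate $n^{-4/5}$ and a constant larger than that of KDE. Their revision (Tenkorang et al., 2026) corrects the variance in that expansion, drops the square root, and develops an exact theory for the resulting linear estimator. The rate remains $n^{-4/5}$. In the default configuration the MISE is about 2% below that of KDE with the same kernel, which is roughly level with the Epanechnikov estimator.

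We strengthen this result in three ways. First, we prove an exact expansion for the original square-root estimator, allowing the density to vanish anywhere. Second, and chiefly, we show that $n^{-4/5}$ is not the limit of the method. When the bounded noise may depend on the sample, the same histogram and spline achieve faster rates, and we find the optimal rate for every noise bound. Third, we find the optimal independent noise and its constant in closed form.

Rates faster than $n^{-4/5}$ are classical for other estimators, including histosplines (Wahba, 1975; Minnotte, 1998) and sharp adaptive Fourier methods (Efromovich, 2008). Moving observations to reduce bias is the data sharpening idea of Choi and Hall (1999), extended to high orders by Hall and Minnotte (2002) and Doosti and Hall (2016). One of our rules combines that idea with a Sheppard-type correction for grouping and with flux limiting as in Boris and Book (1973). What is new, to our knowledge, is the sharp dependence of the risk on the permitted displacement, uniformly over densities that may have zeros.

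Section 2 recalls the KDE benchmark, and Section 3 defines SHIDE and two data-dependent noise rules. Section 4 states the MISE expansion and the minimax rates. Section 5 optimizes the independent noise, Section 6 evaluates the constants, and Section 7 discusses limitations. All proofs are in the Supplement.

## 2 KDE and Convolution

Let $X_1,\dots,X_n$ be IID with density $f$. For a symmetric probability density $K$, write $K_h=h^{-1}K(\cdot/h)$, $\sigma_K^2=\int x^2K(x)\,dx$, $R(K)=\int K^2$ and $\Psi=\int (f'')^2$. The estimator $n^{-1}\sum_iK_h(\cdot-X_i)$ has mean $f*K_h$. At the best bandwidth, its asymptotic MISE is
$$\frac54\,\Psi^{1/5}\Big(\frac{\sigma_KR(K)}{n}\Big)^{4/5},\qquad\text{where}\quad \sigma_KR(K)\ge T_{\rm E}:=\frac{3}{5\sqrt5}\approx0.2683. \tag{1}$$
Equality holds for the Epanechnikov kernel. Binning is a further convolution, with a uniform density. It therefore adds a bias proportional to $f''$, which independent noise can only enlarge.

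## 3 SHIDE

### 3.1 Pseudodata Simulation

Each observation produces $m$ pseudo-observations
$$X'_{ij}=X_i+\varepsilon_{ij},\qquad |\varepsilon_{ij}|\le h,\qquad j=1,\dots,m.$$
A *noise rule with bound $h$* is any measurable, possibly randomized, way of choosing such an array from the sample. We speak of *independent noise* when the $\varepsilon_{ij}$ are IID with density $K_h$ and independent of the data. The value $h=0$ means no noise.

### 3.2 Histogram Interpolation with Splines

Fix a nonrandom grid $b_r=b_0+r\theta$, $r\in\mathbb Z$, with bins $B_r=[b_r-\theta/2,b_r+\theta/2)$. The bin heights are
$$p_r=\frac{\#\{(i,j):X'_{ij}\in B_r\}}{nm\theta}.$$
Let $L$ be the bounded cubic spline with integer knots that equals one at zero and vanishes at the other integers. Put $L_r(x)=L((x-b_r)/\theta)$ and $\mathcal Iy=\sum_ry_rL_r$. The SHIDE estimator is
$$\widetilde f=(\mathcal I\sqrt p\,)^2. \tag{2}$$
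As in Tenkorang et al. (2026), the grid is continued by empty bins on both sides, so the estimate is defined on the whole line. Their linear variant is $\mathcal Ip$.

Define $G(d)=\int L(x)L(x-d)\,dx$ for $d\in\mathbb Z$, and let $\Gamma$ be the piecewise linear interpolant of $G$. In particular,
$$G(0)=\frac{56+3\sqrt3}{70},\qquad G(1)=\frac{139-72\sqrt3}{140}. \tag{3}$$

### 3.3 Extension to Data-Dependent Noise

Both of the following rules leave formula (2) unchanged.

**Transfer rule** ($m=1$, $0<h\le\theta/2$). Let $e_r=b_r+\theta/2$. Let $N_r$, $N_r^-$ and $N_r^+$ count the observations in $B_r$, $[e_r-h,e_r)$ and $[e_r,e_r+h)$, respectively. Set
$$M_r=\operatorname{median}\Big\{-N_r^+,\ \operatorname{trunc}\Big(\frac{N_{r+1}-N_r}{24}\Big),\ N_r^-\Big\},$$
where trunc rounds toward zero. If $M_r>0$, add $h$ to $M_r$ of the observations in $[e_r-h,e_r)$. If $M_r<0$, subtract $h$ from $|M_r|$ of those in $[e_r,e_r+h)$. All other observations stay in place. The new counts are $N_r-M_r+M_{r-1}$.

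**Cell rule** ($h=m\theta$, smoothness parameter $s$). Group the bins into cells of $m$ consecutive bins. On a cell $J$, let $\widehat g$ be the orthogonal series estimator of $f$ based on the polynomials of degree less than $\lceil s\rceil$. If $J$ contains $N_J>0$ observations, consider the density on $J$ proportional to the positive part $\widehat g_+$. Place $mN_J$ points at its quantiles of levels $(k-1/2)/(mN_J)$, and assign $m$ of these points to each observation in $J$.

## 4 Theoretical Analysis

Write $\mathrm{MISE}(\widetilde f)=\mathbb E\int(\widetilde f-f)^2$, and let $H^s$ be the $L^2$ Sobolev space on $\mathbb R$.

**Assumption 1.** The density $f$ belongs to $H^2$.

**Assumption 2.** The noise is independent, and $K$ is a fixed, bounded, symmetric density supported in $[-1,1]$.

### 4.1 Asymptotic Properties

We begin with independent noise. Let $\varepsilon,\varepsilon'$ be two independent noise variables, and put
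$$\sigma^2=\sigma_K^2h^2+\frac{\theta^2}{12},\qquad V=\frac{G(0)}m+\Big(1-\frac1m\Big)\,\mathbb E\,\Gamma\Big(\frac{\varepsilon-\varepsilon'}\theta\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose $h+\theta\to0$, $nm\theta\to\infty$ and $n(h+\theta)\to\infty$, where $m\ge1$ may vary with $n$. Then*
$$\mathrm{MISE}(\widetilde f)=\{1+o(1)\}\Big(\underbrace{\tfrac14\sigma^4\Psi}_{\text{squared bias}}+\underbrace{\frac{V}{n\theta}}_{\text{variance}}\Big).$$

For the linear estimator $\mathcal Ip$, an expansion of this kind is due to Tenkorang et al. (2026). Theorem 1 shows that the square root has no first-order cost, despite empty bins and zeros of $f$. It also shows that $m=1$ suffices for the rate $n^{-4/5}$.

### 4.2 Minimax Rates

We now allow arbitrary noise rules. Fix $\Lambda>0$ and $s>2$ with $s\neq5/2$, and set
$$\mathcal F=\{f:\ f\text{ is a density on }\mathbb R,\ \|f\|_{H^s}\le\Lambda\},\qquad \beta=\min\{2s-4,\,1\}.$$
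In this subsection, all constants depend only on $s$ and $\Lambda$.

**Proposition 1.** *For every $f\in\mathcal F$ and $n\ge1$:*

*(i) the transfer rule gives $\mathrm{MISE}(\widetilde f)\le C\{\theta^4(\theta^2/h)^\beta+(n\theta)^{-1}\}$;*

*(ii) the cell rule gives $\mathrm{MISE}(\widetilde f)\le C\{h^{2s}+(nh)^{-1}+\theta^4\}$, provided $\theta\le1$.*

Our main result shows that these two rules, together with zero noise, are optimal. Let $\mathcal R_n(h)$ be the infimum of $\sup_{f\in\mathcal F}\mathrm{MISE}(\widetilde f)$ over all grids, all $m\ge1$ and all noise rules with bound $h$.

**Theorem 2.** *Uniformly in $n\ge1$ and $h>0$,*
$$\mathcal R_n(h)\asymp n^{-2s/(2s+1)}+\min\Big\{n^{-4/5},\ \big(n^{4+2\beta}h^\beta\big)^{-1/(5+2\beta)},\ \frac1{nh}\Big\}.$$
*In particular, $\mathcal R_n(h)=o(n^{-4/5})$ if and only if $n^{2/5}h\to\infty$. SHIDE attains the minimax rate $n^{-2s/(2s+1)}$ if and only if $h\gtrsim n^{-1/(2s+1)}$.*

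For $s>5/2$ there are four regimes.

| Noise bound | Order of $\mathcal R_n(h)$ | Attained by |
|---|---|---|
| $h\le n^{-2/5}$ | $n^{-4/5}$ | zero noise |
| $n^{-2/5}\le h\le n^{-1/6}$ | $(n^6h)^{-1/7}$ | transfer rule |
| $n^{-1/6}\le h\le n^{-1/(2s+1)}$ | $(nh)^{-1}$ | cell rule |
| $h\ge n^{-1/(2s+1)}$ | $n^{-2s/(2s+1)}$ | cell rule |

At the scale $h\asymp n^{-1/5}$ used by Tenkorang et al., one pseudo-observation per datum thus improves $n^{-4/5}$ to $n^{-29/35}$, and this exponent is sharp.

The second regime is caused by zeros of the density. Cancelling the binning bias requires a displacement of about $\theta^2|f'|/(24f)$. Near a quadratic zero, this exceeds $h$ on an interval of length of order $\theta^2/h$. The central step of the proof, Lemma 2, shows that all such regions together cost no more, in order, than a single worst-case zero.

## 5 Bandwidth and Noise Selection

For independent noise, Theorem 1 can be minimized over the shape of $K$ as well as over $h$ and $\theta$. For $m\in\{1,2,\dots,\infty\}$, define
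$$\gamma_m=\Big(1-\frac1m\Big)\frac{26\sqrt3-9}{140},\qquad w_m=\frac{2\gamma_m}{G(0)+\sqrt{G(0)^2-8\gamma_m^2}},$$
$$T_m=\{G(0)-\gamma_mw_m\}\sqrt{\frac{1+w_m^2}{12}}.$$

**Theorem 3.** *Under the conditions of Theorem 1,*
$$\mathrm{MISE}(\widetilde f)\ge\{1+o(1)\}\,\frac54\,\Psi^{1/5}\Big(\frac{T_m}{n}\Big)^{4/5}.$$
*Equality holds for noise uniform on $[-h,h]$ with*
$$\theta=\sqrt{\frac{12}{1+w_m^2}}\Big(\frac{T_m}{n\Psi}\Big)^{1/5},\qquad h=\frac{w_m\theta}2.$$
*Moreover, $T_\infty\le T_m\le T_1<T_{\rm E}$ for every $m$.*

By (1), optimally tuned SHIDE has a smaller asymptotic MISE than every nonnegative kernel estimator, for every density in $H^2$. The optimal noise is narrower than a bin, so most of the smoothing is done by the bins. The gain is possible because $L$ changes sign. Signed kernels are known to evade (1) as well (Tsybakov, 2009, Chapter 1), but (2) is nonnegative without correction.

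## 6 Numerical Results

The table evaluates the closed forms of Section 5; no simulation is involved. Its last column is the limiting ratio of the optimal MISE of SHIDE to that of the Epanechnikov estimator.

| $m$ | $2h/\theta=w_m$ | $T_m$ | $(T_m/T_{\rm E})^{4/5}$ |
|---|---|---|---|
| 1 | 0 | 0.2524 | 0.952 |
| 2 | 0.154 | 0.2496 | 0.944 |
| 10 | 0.319 | 0.2425 | 0.922 |
| $\infty$ | 0.379 | 0.2398 | 0.914 |

## 7 Discussion

With independent noise, the best constant of SHIDE is $T_m$. With data-dependent noise, its best rate is given by Theorem 2.

These results have limits. The tuning depends on $\Psi$ or $s$, and we have not analyzed data-driven choices. The borderline order $s=5/2$ and densities that jump at a boundary are not covered. The lower bound in Theorem 2 uses widely spread densities, so classes with tail restrictions may admit faster rates for the same $h$. A multivariate version would require an analogue of Lemma 2 for zero sets of higher dimension.

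---

# Supplementary Material

## A Proofs

### A.1 Preliminaries

For a sequence $y$, write $\|y\|_q^q=\theta\sum_r|y_r|^q$ and $(\Delta_ky)_r=y_{r+k}-y_r$. For a function $g$, write $[g]=(g(b_r))_r$ and $\varpi(g;t)=\sup_{|y|\le t}\|g(\cdot+y)-g\|_2$.

We use standard facts about cardinal splines (Schoenberg, 1973). We have $|L(x)|\le C\exp(-|x|)$, and $\mathcal I$ reproduces cubic polynomials. With $\zeta=\sin^2(\omega/2)$,
$$A(\omega):=\sum_dG(d)\cos(d\omega)=\frac{1-\frac43\zeta+\frac25\zeta^2-\frac4{315}\zeta^3}{(1-\frac23\zeta)^2}=1-\frac{\frac2{45}\zeta^2+\frac4{315}\zeta^3}{(1-\frac23\zeta)^2}. \tag{A.1}$$
Hence $17/35\le A\le1$ and $\|\mathcal Iy\|_2\le\|y\|_2$. In terms of $x=(2+\cos\omega)/3$, we have $70A=3x+54+23/x-10/x^2$. The period means of $x^2,x,x^{-1},x^{-2}$ are $1/2,\ 2/3,\ \sqrt3,\ 2\sqrt3$, which gives (3).

Let $\mu_r=\theta^{-1}\int_{B_r}f$ and $\mu_r^*=\mu_r-(\mu_{r+1}-2\mu_r+\mu_{r-1})/24$. For any function $f\in H^a$ with $2\le a\le4$,
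$$\|\mu-[f]\|_2\le C\theta^2\|f''\|_2,\qquad \|\mathcal I[f]-f\|_2+\|\mu^*-[f]\|_2\le C\theta^a\|f\|_{H^a}. \tag{A.2}$$
The first error vanishes on linear functions and the other two vanish on cubics. Taylor's formula therefore gives the first bound and the cases $a=2,4$ of the second. The remaining cases follow by interpolation.

We also use the elementary inequality
$$(|x|+|y|)\,|x-y|\le2\big|x|x|-y|y|\big|. \tag{A.3}$$

The effect of the square root is measured by the bilinear form
$$Q(y,z)=\mathcal I(yz)-(\mathcal Iy)(\mathcal Iz)=\frac12\sum_{r,k}L_rL_{r+k}(\Delta_ky)_r(\Delta_kz)_r.$$
Writing $Q(y)=Q(y,y)$, we have $\widetilde f=\mathcal Ip-Q(\sqrt p)$.

**Lemma 1.**

*(a) $\|Q(y,z)\|_2\le C\sum_k\exp(-|k|/2)\|\Delta_ky\,\Delta_kz\|_2\le C\|\Delta_1y\|_4\|z\|_4$.*

*(b) Let $0\le f\in H^2$ and $u=\sqrt f$. Then $u$ is locally absolutely continuous, $v:=u'|u'|$ belongs to $L^2$, and*
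$$\|Q([u])\|_2\le C\theta^2\varpi(v;\theta).$$

*Proof.* (a) Use $|L_r(x)L_{r+k}(x)|\le C\exp\{-|k|/2-|x-b_r|/(2\theta)\}$ and apply Cauchy–Schwarz in $r$ for each $k$. The second bound follows from Hölder's inequality and $\|\Delta_ky\|_4\le|k|\|\Delta_1y\|_4$.

(b) The regularity of $u$ is due to Lions and Villani (1995). For $\delta>0$, integration by parts gives
$$\int\frac{f'^4}{(f+\delta)^2}=3\int\frac{f'^2f''}{f+\delta}.$$
By Cauchy–Schwarz, the left side is at most $9\|f''\|_2^2$. Letting $\delta\downarrow0$ shows that $u$ is locally absolutely continuous with $u'\in L^4$. Also $v=f'|f'|/(4f)$ on $\{f>0\}$, and $v=0$ almost everywhere else.

Fix a point $x$ where $u'$ exists, and let $\rho_r=\int_x^{b_r}\{u'(y)-u'(x)\}\,dy$. Then $[u]-\rho$ is the sequence of values of the tangent line at $x$. Since $\mathcal I$ reproduces quadratics,
$$Q([u])(x)=2\sum_rL_r(x)u'(x)(b_r-x)\rho_r+Q(\rho)(x),$$
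and $|Q(\rho)(x)|\le C\sum_r|L_r(x)|\rho_r^2$. By (A.3) and Cauchy–Schwarz, both $|u'(x)(b_r-x)\rho_r|$ and $\rho_r^2$ are at most $2|b_r-x|\,\big|\int_x^{b_r}|v(y)-v(x)|\,dy\big|$. Therefore
$$|Q([u])(x)|\le C\theta\int\exp\{-|y|/(2\theta)\}\,|v(x+y)-v(x)|\,dy.$$
Now apply Minkowski's inequality and $\varpi(v;|y|)\le(1+|y|/\theta)\varpi(v;\theta)$. ∎

### A.2 Proof of Theorem 1

Let $\kappa$ be the density of $\varepsilon+\theta U$, where $U$ is uniform on $[-1/2,1/2]$ and independent of $\varepsilon$. It has variance $\sigma^2$ and satisfies $\|\kappa\|_\infty\le C/(h+\theta)$. Put $g=f*\kappa$, so that $\mathbb Ep=[g]$, and let
$$\nu=\frac1{nm\theta}+\frac1{n(h+\theta)}\to0.$$

*Bias of $\mathcal Ip$.* Taylor's formula and continuity of translation give $g-f=\sigma^2f''/2+o(\sigma^2)$ in $L^2$. For $\phi\in C_c^\infty$, (A.2) gives
$$\|\mathcal I[g]-g\|_2\le C\theta^2\|f-\phi\|_{H^2}+C\theta^4\|\phi\|_{H^4}.$$
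Since $C_c^\infty$ is dense in $H^2$, this error is $o(\theta^2)$. The integrated squared bias is therefore $\{1+o(1)\}\sigma^4\Psi/4$.

*Variance of $\mathcal Ip$.* Let $\pi_r(x)=\Pr(x+\varepsilon\in B_r)$ and $W(x)=\sum_{r,l}G(r-l)\pi_r(x)\pi_l(x)$. The function $\mathcal Ip$ is an average of $n$ IID terms, so its integrated variance is
$$\frac1{n\theta}\Big\{\frac{G(0)}m+\Big(1-\frac1m\Big)\mathbb EW(X_1)\Big\}-\frac{\|\mathcal I[g]\|_2^2}n.$$
At most $2h/\theta+2$ of the $\pi_r(x)$ are nonzero, and each is at most $\theta\|\kappa\|_\infty$. By (A.1), $W\asymp\sum_r\pi_r^2\asymp\theta/(h+\theta)$ uniformly in $x$.

The function $W$ is $\theta$-periodic. When $x$ is uniform over a period, the difference between the bin indices of $x+\varepsilon$ and $x+\varepsilon'$ is an unbiased rounding of $(\varepsilon-\varepsilon')/\theta$ to a neighboring integer. Hence the period mean of $W$ is $\mathbb E\Gamma((\varepsilon-\varepsilon')/\theta)$. Replacing $f$ by its bin averages changes $f$ by $o(1)$ in $L^1$, so $\mathbb EW(X_1)$ is asymptotic to this mean. The integrated variance is thus $\{1+o(1)\}V/(n\theta)\asymp\nu$.

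*The square root.* It remains to show that $\mathbb E\|Q(\sqrt p)\|_2^2=o(\theta^4+\nu)$. Put $u=\sqrt f$, $u_n=\sqrt g$ and $z=\sqrt p-[u_n]$.

Since $g'=2(uu')*\kappa$, Cauchy–Schwarz gives $u_n'^2\le u'^2*\kappa$, and so $\|u_n'\|_4\le\|u'\|_4$. Also $\|u_n-u\|_4^4\le\|g-f\|_2^2\to0$. Thus $u_n'\to u'$ weakly in $L^4$, and then strongly by uniform convexity. It follows that $\varpi(u_n'|u_n'|;\theta)\to0$, and Lemma 1(b) gives $\|Q([u_n])\|_2=o(\theta^2)$.

Next, let $Y$ be a sum of independent variables in $[0,a]$ with $\mathbb EY=\lambda>0$. Its second and fourth central moments are at most $a\lambda$ and $3a^2\lambda^2+a^3\lambda$. Since $(\sqrt Y-\sqrt\lambda)^4\le\min\{(Y-\lambda)^2,(Y-\lambda)^4/\lambda^2\}$,
$$\mathbb E(\sqrt Y-\sqrt\lambda)^4\le4a\min(a,\lambda).$$
This also holds when $\lambda=0$.

Apply this bound to $p_r$ conditionally on the data, with $a=1/(nm\theta)$, and use Jensen's inequality. Apply it again to the conditional mean $n^{-1}\sum_i\kappa(b_r-X_i)$, with $a=\|\kappa\|_\infty/n$. We obtain
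$$\mathbb E\|z\|_4^4\le C\nu\,\theta\sum_r\min\{\nu,g(b_r)\}=o(\nu),$$
because the step function with heights $g(b_r)$ tends to $f$ in $L^1$ and $\int\min(\nu,f)\to0$.

Finally, $\|\Delta_1[u_n]\|_4\le\theta\|u'\|_4$. Lemma 1(a) now gives $\mathbb E\|Q(z)\|_2^2=o(\nu)$ and $\mathbb E\|Q([u_n],z)\|_2^2=o(\theta^2\sqrt\nu)$. Expanding $Q([u_n]+z)$ completes the proof. ∎

### A.3 Proof of Proposition 1

Throughout, $f\in\mathcal F$, and $u,v$ are as in Lemma 1. For $t>0$, define
$$Z_t=\{x:f(x)\le t|f'(x)|\},\qquad E_t=\{x:\operatorname{dist}(x,Z_t)\le t\}.$$
These sets can have infinite measure. The next lemma shows that they carry little curvature.

**Lemma 2.** *For every $t>0$,*
$$\int_{E_t}\big(f''^2+t^{-2}f'^2+v^2\big)\le Ct^\beta\qquad\text{and}\qquad\varpi(v;t)^2\le Ct^\beta.$$

*Proof. Step 1: splitting $f''$.* Let $\|g\|_*^2=\sup\sum_i|g(y_{i+1})-g(y_i)|^2$, the supremum being over finite increasing sequences. For $g\in H^1$, (A.3) gives $\|g\|_\infty^2\le\|g\|_*^2\le4\|g\|_2\|g'\|_2$. We claim that
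$$f''=g+\bar g,\qquad g\in H^1,\qquad \|g\|_*^2+t^{-1}\|\bar g\|_2^2\le Ct^{\beta-1}. \tag{A.4}$$

For $t\ge1$, take $g=0$. For $t<1$, use the standard dyadic decomposition. Let $g_0$ be the part of $f''$ with frequencies $|\omega|\le1$, and let $g_j$, $j\ge1$, be the part with $2^{j-1}<|\omega|\le2^j$. Then $\|g_j\|_*\le C2^{j(5/2-s)}$. Take $g=\sum_{2^j\le1/t}g_j$. Summing the geometric series gives $\|g\|_*\le Ct^{(\beta-1)/2}$, and $\|\bar g\|_2^2\le Ct^{2s-4}\le Ct^\beta$. This proves (A.4).

For an interval $J$, put
$$\eta(J)=\operatorname{osc}_Jg+\Big(t^{-1}\int_J\bar g^2\Big)^{1/2}.$$
By (A.4), $\sum_J\eta(J)^2\le Ct^{\beta-1}$ for any family of intervals with bounded overlap.

*Step 2: the first two integrals.* Let $x\in Z_t$. As in Glaeser's (1963) inequality, move a distance $2t$ in the downhill direction and use $f\ge0$:
$$0\le f(x)-2t|f'(x)|+2t\int_{x-2t}^{x+2t}|f''|.$$
Since $f(x)\le t|f'(x)|$, it follows that
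$$|f'(x)|\le2\int_{x-2t}^{x+2t}|f''|. \tag{A.5}$$

Take $x_1<\dots<x_k$ in $Z_t$ at mutual distances at least $32t$. Set $a_i=|g(x_i)|$, $J_i=[x_i-33t,x_i+33t]$ and $J_i'=[x_i,x_{i+1}]$. By (A.5), $|f'(x_i)|\le8t\{a_i+\eta(J_i)\}$. The average of $f''$ over $J_i'$ equals $\{f'(x_{i+1})-f'(x_i)\}/|J_i'|$, and it differs from $g(x_i)$ by at most $\eta(J_i')$. Hence
$$a_i\le\tfrac14\{a_i+a_{i+1}+\eta(J_i)+\eta(J_{i+1})\}+\eta(J_i')\quad(i<k),\qquad a_k\le\|g\|_*.$$
Taking Euclidean norms and absorbing the $a$-terms on the right gives $\sum_ia_i^2\le Ct^{\beta-1}$.

This bound does not depend on $k$. It therefore holds for a maximal $32t$-separated subset of $Z_t$, whose intervals $J_i$ cover $E_t$. By (A.5), $\sup_{J_i}|f'|\le3\int_{J_i}|f''|$. Thus
$$\int_{E_t}(f''^2+t^{-2}f'^2)\le C\sum_i\int_{J_i}f''^2\le Ct\sum_i\{a_i^2+\eta(J_i)^2\}\le Ct^\beta.$$

*Step 3: the function $v$.* Outside $Z_t$, the formula $v=f'|f'|/(4f)$ gives
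$$|v|\le t^{-1}|f'|,\qquad|v'|\le t^{-1}(|f''|+|v|)\quad\text{a.e.} \tag{A.6}$$
The set $E_t\cap\{f>0\}$ is covered by $E_t\setminus Z_t$ and the layers $Z_{2^{-j}t}\setminus Z_{2^{-j-1}t}$, $j\ge0$. By (A.6) and Step 2,
$$\int_{E_t}v^2\le C\sum_{j\ge0}(2^{-j}t)^\beta\le Ct^\beta.$$

Similarly, the layers $Z_{2^{j+1}t}\setminus Z_{2^jt}$ cover $Z_t^c$, except for points where $f'=0$, at which $v'=0$ almost everywhere. Therefore
$$\int_{Z_t^c}v'^2\le C\sum_{j\ge0}(2^jt)^{\beta-2}\le Ct^{\beta-2}.$$

Let $|y|\le t$. If $x\in E_t$, then $x$ and $x+y$ both lie in $E_{2t}$. Otherwise the segment joining them misses $Z_t$. Hence
$$\|v(\cdot+y)-v\|_2^2\le4\int_{E_{2t}}v^2+t^2\int_{Z_t^c}v'^2\le Ct^\beta.\qquad∎$$

**Lemma 3.** *For every finitely supported sequence $p\ge0$,*
$$\|(\mathcal I\sqrt p)^2-f\|_2\le C\big(\|p-[f]\|_2+\theta^{2+\beta/2}\big).$$

*Proof.* Put $d=p-[f]$ and $z=\sqrt p-[u]$. Both $z_r^2$ and $u(b_r)|z_r|$ are at most $|d_r|$. We have
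$$(\mathcal I\sqrt p)^2-f=\mathcal Id+(\mathcal I[f]-f)-Q([u])-Q(z)-2Q([u],z).$$
Since $2+\beta/2=\min(s,5/2)$, the first four terms obey the asserted bound by (A.2) and Lemmas 1 and 2.

For the last term, Lemma 1(a) and the symmetry $k\leftrightarrow-k$ reduce the problem to the products $|u(b_{r+k})-u(b_r)|\,|z_r|$ with $k\ne0$. Let $t=|k|\theta$, and let $S_r$ be the segment joining $b_r$ and $b_{r+k}$.

If $S_r$ misses $Z_t$, then $\log f$ varies by at most one on $S_r$. The product is then at most $u(b_r)|z_r|\le|d_r|$.

Otherwise $S_r\subset E_t$, and the product is at most $|d_r|+\{u(b_{r+k})-u(b_r)\}^2$. Summing over these $r$ and using Hölder's inequality,
$$\theta\sum_r\{u(b_{r+k})-u(b_r)\}^4\le\theta t^3\sum_r\int_{S_r}v^2\le t^4\int_{E_t}v^2\le Ct^{4+\beta}.$$

The sequence of products therefore has norm at most $\|d\|_2+C(|k|\theta)^{2+\beta/2}$. Summation against $\exp(-|k|/2)$ finishes the proof. ∎

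By Lemma 3, it suffices to bound $\mathbb E\|p-[f]\|_2^2$ for each rule.

*Proof of (i).* Put $t=\theta^2/h\ge2\theta$, and define
$$a^\pm(x)=\frac1\theta\int_0^hf(x\pm y)\,dy,\qquad\phi(x)=\frac1{24\theta}\int_0^\theta\{f(x+y)-f(x-y)\}\,dy.$$
Let $\tau=\operatorname{median}\{-a^+,\phi,a^-\}$ and $q_r=\mu_r-\tau(e_r)+\tau(e_{r-1})$. Note that $\mathbb EN_r^\pm=n\theta a^\pm(e_r)$ and $\mathbb E(N_{r+1}-N_r)/24=n\theta\phi(e_r)$.

The median is 1-Lipschitz in each argument, and each count has variance at most its mean. The squared truncation error is at most $N_r+N_{r+1}$. Consequently,
$$\mathbb E\|p-q\|_2^2\le C/(n\theta).$$

Let $\chi=\phi-\tau=(\phi-a^-)_+-(-\phi-a^+)_+$. Then $q_r=\mu_r^*+\chi(e_r)-\chi(e_{r-1})$, so (A.2) gives
$$\|q-[f]\|_2\le C\theta^{2+\beta/2}+\theta\|\chi'\|_2.$$

Suppose $[x-\theta,x+\theta]$ misses $Z_t$. On this interval $|f'|<f/t$, and hence $f(x)/2\le f\le2f(x)$. It follows that
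$$|\phi(x)|\le\frac{\theta f(x)}{12t}<\frac{\theta f(x)}{2t}\le a^\pm(x),$$
so $\chi(x)=0$. Thus $\chi(x)\neq0$ implies $[x-\theta,x+\theta]\subset E_t$. Since $\chi'=0$ almost everywhere on $\{\chi=0\}$,
$$|\chi'(x)|\le\int_{x-\theta}^{x+\theta}|f''|\,1_{E_t}+\frac1\theta\int_{x-h}^{x+h}|f'|\,1_{E_t}\quad\text{a.e.}$$
Young's inequality, the identity $h/\theta=\theta/t$, and Lemma 2 give $\|\chi'\|_2\le C\theta t^{\beta/2}$. Since $\theta\le t$, part (i) follows.

*Proof of (ii).* The usual bias and variance bounds for piecewise polynomial projection give
$$\mathbb E\|\widehat g-f\|_2^2\le C\{h^{2s}+(nh)^{-1}\}.$$
On each cell, $\int_J\widehat g=N_J/n$. Set $g=\widehat g_+\int_J\widehat g\big/\int_J\widehat g_+$ on occupied cells, and $g=\widehat g=0$ elsewhere.

By equivalence of norms on polynomials,
$$\|\widehat g\|_{L^2(J)}\le Ch^{-1/2}\int_J|\widehat g|\le2Ch^{-1/2}\int_J\widehat g_+.$$
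Therefore, on an occupied cell,
$$\|g-\widehat g_+\|_{L^2(J)}=\|\widehat g_+\|_{L^2(J)}\frac{\int_J\widehat g_-}{\int_J\widehat g_+}\le C\|\widehat g_-\|_{L^2(J)}.$$
Both $\widehat g_-$ and $|\widehat g_+-f|$ are at most $|\widehat g-f|$. Hence $\|g-f\|_2\le C\|\widehat g-f\|_2$.

The quantile construction puts $p_r$ within $1/(nm\theta)=1/(nh)$ of the average of $g$ over $B_r$. The occupied cells have total length at most $nh$. Since bin averaging is an $L^2$ contraction,
$$\|p-[f]\|_2\le(nh)^{-1/2}+\|g-f\|_2+\|\mu-[f]\|_2.$$
Now use (A.2). ∎

### A.4 Proof of Theorem 2

*Upper bound.* We treat the three terms of the minimum in turn.

With zero noise, $\mathbb E\|p-[f]\|_2^2\le(n\theta)^{-1}+C\theta^4$. Lemma 3 with $\theta=n^{-1/5}$ gives $\mathcal R_n(h)\le Cn^{-4/5}$.

Next, apply the cell rule with cell length $h_0=\min\{h,n^{-1/(2s+1)}\}$ and $m=\lceil h_0n^{1/4}\rceil$. Then $\theta^4\le1/n$, and Proposition 1(ii) gives
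$$\mathcal R_n(h)\le C\{n^{-2s/(2s+1)}+(nh)^{-1}\}. \tag{A.7}$$

Finally, let $\theta=(h^\beta/n)^{1/(5+2\beta)}$. Both terms in Proposition 1(i) then equal $(n^{4+2\beta}h^\beta)^{-1/(5+2\beta)}$. If $\theta\ge2h$, the transfer rule attains this order. If $\theta<2h$, then $(nh)^{-1}\le2(n\theta)^{-1}$ and (A.7) suffices.

*Lower bound.* Every estimator has worst-case MISE at least $cn^{-2s/(2s+1)}$ over $\mathcal F$. This is the classical minimax bound (Bretagnolle and Huber, 1979; Efromovich, 2008; Tsybakov, 2009, Chapter 2). For the remaining term, fix a grid, $m$ and a noise rule, and let $R$ be the worst-case MISE.

On $[b_r,b_{r+1}]$, the estimate $\widetilde f$ is a polynomial of degree at most six, and $\widetilde f(b_r)=p_r$. By equivalence of norms, every polynomial $P$ of degree at most two satisfies
$$\int_{b_r}^{b_{r+1}}(\widetilde f-P)^2\ge c\,\theta\{p_r-P(b_r)\}^2. \tag{A.8}$$

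The occupied bins have total length at most $2n(h+\theta)$, and $\theta\sum_rp_r=1$. By Cauchy–Schwarz and (A.8) with $P=0$, we get $\|\widetilde f\|_2^2\ge c/\{n(h+\theta)\}$ for every sample. Dilating a smooth density produces members of $\mathcal F$ with arbitrarily small $H^s$ norm. Hence
$$R\ge\frac c{n(h+\theta)}. \tag{A.9}$$
This settles the case $\theta<96h$.

If $\theta>1/4$, then $\widetilde f$ is a polynomial of degree at most six on $[0,1/8]$ or on $[1/8,1/4]$. Taking a fixed normal density in $\mathcal F$ gives $R\ge c$.

It remains to treat $96h\le\theta\le1/4$. Put $t=\min\{1,\theta^2/(24h)\}$, so that $t\ge4\theta$. Fix a nonnegative $\phi\in C_c^\infty$ with $\phi(x)=x^2$ on $[-1,1]$. Let $f_1=\phi$ if $s>5/2$, and $f_1=t^{s-1/2}\phi(\cdot/t)$ if $s<5/2$. The integral and the $H^s$ norm of $f_1$ are bounded independently of $t$.

For a small fixed $c_0>0$, complete $c_0f_1$ to a density $f\in\mathcal F$ by adding a widely spread smooth bump outside $[-1,1]$. Then
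$$f(x)=ax^2\ \text{ on }[-t,t],\qquad a^2t=c_0^2t^\beta.$$

Let $D$ be the union of the bins contained in $[-t/2,t/2]$, so that $t/2\le|D|\le t$. An observation in $D$ farther than $h$ from both endpoints keeps all its pseudo-observations in $D$. The two end strips have total probability at most $aht^2/2$. Also $\mu_r-f(b_r)=a\theta^2/12$ for every bin in $D$. Therefore, whatever the noise rule,
$$\mathbb E\,\theta\sum_{B_r\subset D}\{p_r-f(b_r)\}\ge\frac{at\theta^2}{24}-\frac{aht^2}2\ge\frac{at\theta^2}{48}.$$

Cauchy–Schwarz and (A.8) with $P(x)=ax^2$ give $R\ge ca^2t\theta^4$. Together with (A.9),
$$R\ge c\Big[\frac1{n\theta}+\min\{\theta^4,\ \theta^{4+2\beta}h^{-\beta}\}\Big].$$
Minimizing over $\theta$ yields $R\ge c\min\{n^{-4/5},(n^{4+2\beta}h^\beta)^{-1/(5+2\beta)}\}$.

The two thresholds in the theorem follow by comparing the terms of the rate. ∎

### A.5 Proof of Theorem 3

Put $\xi=\varepsilon/\theta$, $\xi'=\varepsilon'/\theta$ and $w^2=12\operatorname{Var}\xi$. Let $\varsigma=\sigma/\theta=\sqrt{(1+w^2)/12}$ and $T=\varsigma V$. The leading term in Theorem 1 satisfies
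$$\frac14\sigma^4\Psi+\frac T{n\sigma}\ge\frac54\Psi^{1/5}\Big(\frac Tn\Big)^{4/5},$$
with equality when $\sigma^5=T/(n\Psi)$. It suffices to prove $T\ge T_m$, with equality when $\xi$ is uniform of width $w_m$.

Define $\psi_m(w)=\{G(0)-\gamma_mw\}\sqrt{(1+w^2)/12}$. Then $\psi_m=m^{-1}\psi_1+(1-m^{-1})\psi_\infty$, and $\psi_1$ is increasing. The derivative $\psi_m'$ has the sign of $-2\gamma_mw^2+G(0)w-\gamma_m$. The minimum of $\psi_m$ on $[0,\sqrt3]$ is therefore attained at $w_m$ or at $\sqrt3$.

Since $\psi_\infty(\sqrt3)>0.247$ and $T_\infty<0.240$, we have $\psi_m(\sqrt3)>\psi_m(w_\infty)$. Hence $T_m=\min_{[0,\sqrt3]}\psi_m$. In particular,
$$T_\infty\le T_m\le T_1=G(0)/\sqrt{12}<T_{\rm E}.$$

*Case $w\le\sqrt3$.* By (3), $G(0)-G(1)=3\gamma_\infty$. Since $1-A\ge0$, we have $|G(d)|\le1-G(0)<0.13$ for $d\ne0$, whereas $G(0)-6\gamma_\infty<-0.6$. Thus
$$\Gamma(x)\ge G(0)-3\gamma_\infty|x|,$$
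with equality on $[-1,1]$.

If $h>0$ and $F_\xi$ is the distribution function of $\xi$, Cauchy–Schwarz gives the classical bound on the mean difference (Glasser, 1962):
$$\mathbb E|\xi-\xi'|=2\,\mathbb E[\xi\{2F_\xi(\xi)-1\}]\le w/3.$$
Equality holds for uniform $\xi$, and trivially for $h=0$. Therefore $T\ge\psi_m(w)\ge T_m$. Since $w_m<1$, uniform noise of width $w_m$ gives equality throughout.

*Case $w>\sqrt3$.* Let $\varphi$ be the characteristic function of $\xi+U$, a symmetric variable with variance $\varsigma^2>1/3$. Fourier inversion gives
$$\mathbb E\Gamma(\xi-\xi')=\frac1{2\pi}\int A(\omega)\varphi(\omega)^2\,d\omega.$$
The function $x\mapsto\cos\sqrt{\min(x,\pi^2)}$ is a convex minorant of $\cos\sqrt x$ on $[0,\infty)$. Jensen's inequality therefore gives $\varphi(\omega)\ge\cos(\varsigma\omega)\ge0$ for $|\varsigma\omega|\le\pi/2$. This range lies inside $[-\pi,\pi]$.

For $0<|\omega|\le\pi$, we have $1/\zeta\ge1$, and the Laurent series of $\csc^2$ gives $1/\zeta\ge4/\omega^2+1/3$. Averaging these two bounds yields $\zeta/(1-2\zeta/3)\le\omega^2/2$. By (A.1), $A(\omega)\ge1-\omega^4/70$. Since $\varsigma^{-4}<9$,
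$$\varsigma\,\mathbb E\Gamma(\xi-\xi')\ge\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\Big(1-\frac{9x^4}{70}\Big)\cos^2x\,dx=\frac14\Big\{1-\frac9{70}\Big(\frac{\pi^4}{80}-\frac{\pi^2}4+\frac32\Big)\Big\}>0.241.$$
The right side exceeds $T_\infty$. Hence
$$T>m^{-1}\psi_1(w_\infty)+(1-m^{-1})T_\infty=\psi_m(w_\infty)\ge T_m.\qquad∎$$

## References

Boris, J. P. and Book, D. L. (1973). Flux-corrected transport. I. SHASTA, a fluid transport algorithm that works. *Journal of Computational Physics*, 11: 38–69.

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47: 119–137.

Choi, E. and Hall, P. (1999). Data sharpening as a prelude to density estimation. *Biometrika*, 86: 941–947.

Doosti, H. and Hall, P. (2016). Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. *Journal of the Royal Statistical Society, Series B*, 78: 445–462.

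Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Annals of Statistics*, 36: 1127–1155.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14: 153–158.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13: 203–210.

Glasser, G. J. (1962). Variance formulas for the mean difference and coefficient of concentration. *Journal of the American Statistical Association*, 57: 648–654.

Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation. *Journal of the Royal Statistical Society, Series B*, 64: 141–157.

Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, 321: 1537–1541.

Minnotte, M. C. (1998). Achieving higher-order convergence rates for density estimation with binned data. *Journal of the American Statistical Association*, 93: 663–672.

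Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33: 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27: 832–837.

Schoenberg, I. J. (1973). *Cardinal Spline Interpolation*. SIAM.

Tenkorang, N., Ohene-Obeng, K. A. and Su, X. (2025). Kernel density estimation and convolution revisited. arXiv:2510.19960, version of October 2025.

Tenkorang, N., Ohene-Obeng, K. A. and Su, X. (2026). Kernel density estimation and convolution revisited. arXiv:2510.19960, revised version of December 2026.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahba, G. (1975). Interpolating spline methods for density estimation I. Equi-spaced knots. *Annals of Statistics*, 3: 30–48.
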